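\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\D}{\Diamond}
\newcommand{\f}{\mathfrak{f}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\ZZ}{\mathsf{Z}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Fr}{\operatorname{Fr}}
\newcommand{\Sp}{\operatorname{Sp}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exam}[thm]{Example}

\title{Degrees of incompleteness for graded modal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graded neighbourhood frames, the neighbourhood counterparts of Kripke frames, do not form a modally definable class. We ask how many graded modal logics can have the same graded neighbourhood frames. We determine this degree of incompleteness in the lattices of extensions of seventeen base logics: the graded logics of the frame classes of the modal cube, of GL and of Grz. Over graded K, D, T, K4, D4, S4, GL and Grz every degree is $1$ or $2^{\aleph_0}$, and we describe the logics of degree $1$ in terms of finite multigraphs. Over the nine symmetric or Euclidean bases every degree is finite or $2^{\aleph_0}$, and finite degrees greater than $1$ occur.
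\end{abstract}

\section{Introduction}

Graded modal logic has a modality $\D_n$ for each natural number $n$, and $\D_n\varphi$ says that $\varphi$ holds in $n$ or more successors. It goes back to Goble \cite{goble} and Fine \cite{fine72}. De Caro \cite{decaro} proved completeness of the minimal system $\mathbf{GrK}$ by way of frames with weighted edges. Sano and Ma \cite{sanoma} used a neighbourhood view of the language to define graded Jankov--Fine formulas, and proved Goldblatt--Thomason theorems. Chen, van Ditmarsch, Greco and Tzimoulis \cite{cdgt} studied the neighbourhood frames that come from Kripke frames, called \emph{graded neighbourhood frames}. They showed that this class is not modally definable, because a two-element cluster collapses onto one point that sees itself twice. It is natural to ask how far definability fails. How many modally definable classes of neighbourhood frames, or how many logics, can have exactly the same graded neighbourhood frames?

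For ordinary modal logic, Fine \cite{fine74} called the number of logics with the same Kripke frames as $L$ the \emph{degree of incompleteness} of $L$. Blok \cite{blok} proved that among the normal extensions of $\mathbf{K}$ it is $1$ or $2^{\aleph_0}$, and that a consistent logic has degree $1$ exactly when it is a union-splitting. Holliday and Litak \cite{hl} extended this dichotomy to completely additive algebras, and Q.~Chen \cite{qchen} to tense logics. G.~Bezhanishvili, N.~Bezhanishvili and Moraschini \cite{bbm} showed that its analogue for the finite model property fails over $\mathbf{K4}$ and $\mathbf{S4}$. Blok's proof does not apply to transitive unimodal logics. The degrees for those are the subject of \cite[Problem 10.5]{cz}; see Takahashi \cite{takahashi} for recent partial results. We know of no earlier study of degrees of incompleteness for graded logics.

In this paper, we determine the degree of every extension of seventeen graded base logics, counting within the extensions of the base. Sections \ref{sec:small} and \ref{sec:pump} provide the tools. In Section \ref{sec:degree} we attach to each logic a poset of finite multigraphs. We show that the degree is either the finite number of down-sets of this poset or $2^{\aleph_0}$, and we say which case applies. The same number counts the definable classes of neighbourhood frames. In Section \ref{sec:holds} we prove the dichotomy over graded K, D, T, K4, D4, S4, GL and Grz, and describe the logics of degree $1$. Unlike in Blok's theorem, a splitting need not be among them. In Section \ref{sec:fails} we show that the dichotomy fails over the other nine bases of the modal cube. Over graded S5, for instance, the degrees up to ten are $1,2,3,6,9$, whereas over ordinary $\mathbf{S5}$ every degree is $1$ by Scroggs' theorem \cite{scroggs}.

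Treating union-splittings separately, and altering a countermodel beyond the modal depth of a formula, are ideas of Blok. In place of his infinite general frames we use finite multigraphs, and this is what lets the argument work for transitive frames.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graded modal logic}

\noindent{\bf Language.} Formulas are built from countably many letters by
\[
\varphi::=p\mid\bot\mid\neg\varphi\mid(\varphi\lor\varphi)\mid\D_n\varphi\qquad(n\in\mathbb N).
\]
We write $\D$ for $\D_1$, $\Box$ for $\neg\D\neg$, $\D_{!n}\varphi$ for $\D_n\varphi\land\neg\D_{n+1}\varphi$, and $\Box^{\le m}\varphi$ for $\bigwedge_{i\le m}\Box^i\varphi$. A \emph{$Q$-formula} has all its letters in the set $Q$. A \emph{closed} formula has no letters.

\medskip\noindent{\bf Semantics.} A \emph{frame} is a multigraph $\f=(W,\sigma)$, where $W\neq\emptyset$ and $\sigma:W\times W\to\mathbb N\cup\{\omega\}$. These are the graded frames of \cite{cdgt}. Put $\sigma(x,X)=\sum_{y\in X}\sigma(x,y)$, with value $\omega$ if the sum is infinite. Under a valuation, $\D_n\varphi$ is true at $x$ iff $\sigma(x,X)\ge n$, where $X$ is the truth set of $\varphi$. Validity is written $\f\Vdash\varphi$.

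The pair $(x,y)$ is an \emph{edge}, and $x$ \emph{sees} $y$, if the \emph{weight} $\sigma(x,y)$ is positive. We identify Kripke frames with the frames whose edges all have weight $1$. All other frames are called \emph{heavy}.

Every frame is a neighbourhood frame, with $\nu_n(x)=\{X\mid\sigma(x,X)\ge n\}$. For a Kripke frame $F$ this is the frame $F^\bullet$ of \cite[Definition 4.2]{cdgt}, and the graded neighbourhood frames are exactly the frames $F^\bullet$. So two logics have the same graded neighbourhood frames iff they have the same Kripke frames.

\medskip\noindent{\bf Morphisms.} The \emph{cone} $\f_x$ is the restriction of $\f$ to the points reachable from $x$ along zero or more edges. If $\f_x=\f$, then $x$ is a \emph{root}. A \emph{cluster} is a class of mutually reachable points. A map $h$ from $(W,\sigma)$ to $(W',\sigma')$ is a \emph{morphism} if
\[
\sigma(x,h^{-1}(y'))=\sigma'(h(x),y')\qquad\text{for all }x\in W,\ y'\in W'.
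\]
If $h$ is onto, its target is an \emph{image} of its source. A morphism maps the cone of $x$ onto the cone of $h(x)$. If a valuation is pulled back along $h$, then $x$ and $h(x)$ satisfy the same formulas. Hence cones and images preserve validity. Note that \emph{an image of a heavy frame is heavy}.

We identify isomorphic frames, and write $\f\le\g$ if $\f$ is an image of a cone of $\g$. This partially orders the finite rooted frames. If $\f<\g$ are finite, then $\f$ has fewer points than $\g$. Only finitely many frames lie below a finite frame.

\medskip\noindent{\bf Logics.} A \emph{logic} is a set of formulas that contains $\mathbf{GrK}$, the set of formulas valid in all frames, and is closed under modus ponens, necessitation and substitution. The least logic containing $L\cup\Gamma$ is $L+\Gamma$. The logic of a class $X$ of frames is $\Log X$, where $\Log\emptyset$ is the set of all formulas. The class of \emph{Kripke} frames validating $L$ is $\Fr L$. Put $L^*=\Log\Fr L$. This is the largest logic with the same Kripke frames as $L$, and $L$ is \emph{Kripke complete} if $L=L^*$.

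\begin{lem}\label{lem:contract}
Suppose that all $Q$-formulas of a logic $L$ are true everywhere in a finite model. Identifying the points that satisfy the same $Q$-formulas is a morphism onto a frame, the \emph{contraction}, that validates $L$. It refutes every $Q$-formula that is false somewhere in the model.
\end{lem}

\begin{proof}
Each class $A$ is defined by a $Q$-formula $\alpha$. Equivalent points agree on all $\D_n\alpha$, so they give $A$ the same weight. Hence the quotient map is a morphism, and it respects the valuation of $Q$. Every subset of the quotient is defined by a $Q$-formula. So if the quotient refuted $\psi\in L$, some $Q$-instance of $\psi$ would be false in the model.
\end{proof}

We use J\'onsson's lemma \cite{jonsson}: if a class of algebras generates a congruence-distributive variety, then each subdirectly irreducible member of that variety is a homomorphic image of a subalgebra of an ultraproduct of members of the class.

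\begin{lem}\label{lem:jonsson}
Let $\h$ be a rooted frame.
\begin{enumerate}
\item Let $\g_k=(W,\sigma_k)$, for $k\ge2$, be frames on one finite set with $\sigma_k\le\sigma_{k+1}$, and let $\g_\omega=(W,\sup_k\sigma_k)$. If $L$ is a logic and $\h\Vdash L\cap\Log\{\g_k\mid k\in I\}$, then $\h\Vdash L$ or $\h\le\g_k$ for some $k\in I\cup\{\omega\}$.
\item If $\g$ is finite, then $\h\Vdash\Log\{\g\}$ iff $\h\le\g$.
\end{enumerate}
\end{lem}

\begin{proof}
Logics allow replacement of equivalents \cite[Proposition 3.1]{cdgt}. So they correspond to varieties of Boolean algebras with operations $\D_n$, and these varieties are congruence-distributive. The power set algebra of $\h$ is subdirectly irreducible. Indeed, a non-trivial congruence identifies some proper subset $X$ with the top. For a suitable $m$ the root $r$ is not in $\Box^mX$, so the congruence identifies the complement of $\{r\}$ with the top.

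For item 1, apply J\'onsson's lemma to the class consisting of the $L$-algebras and the algebras of the $\g_k$ with $k\in I$. An ultraproduct of these is an $L$-algebra, or the algebra of $\g_k$ for some $k\in I\cup\{\omega\}$. Subalgebras of the algebra of a finite frame correspond to images, and homomorphic images to subsets closed under successors. So in the second case $\h$ is a cone of an image of $\g_k$, whence $\h\le\g_k$. Item 2 follows by taking a constant sequence and the inconsistent logic.
\end{proof}

\subsection{The base logics}

We consider the following classes of Kripke frames.
\begin{center}
\begin{tabular}{ll}
Group I & K, D, T\\
Group II & K4, D4, S4, GL, Grz\\
Group III & KB, DB, TB\\
Group IV & K5, D5, K45, D45, KB5, S5
\end{tabular}
\end{center}
GL and Grz consist of the strict and of the reflexive partial orders without infinite ascending chains. The other fifteen form the modal cube. They are given by the combinations of seriality (D), reflexivity (T), symmetry (B), transitivity (4) and the Euclidean property (5).

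From now on $\CC$ is one of these classes and $\BB=\Log\CC$ is the \emph{base logic}, also written $\mathbf{GrK4}$, $\mathbf{GrS5}$, and so on. As $\CC$ is defined by ordinary modal formulas, $\Fr\BB=\CC$. \emph{All logics below extend $\BB$.}

\begin{defn}
The \emph{spectrum} of $L$ is $\Sp(L)=\{L'\supseteq\BB\mid\Fr L'=\Fr L\}$. The \emph{degree of incompleteness} of $L$ over $\BB$ is $\delta(L)=|\Sp(L)|$.
\end{defn}

A rooted Euclidean frame is a single point without successors, or a cluster whose points all see each other, possibly preceded by an irreflexive root that sees part or all of it \cite[Lemma 2]{kph}. So in groups II and IV every point of a cone $F_x$ is reached from $x$ in at most two steps.

\medskip\noindent{\bf Trees.} In groups I and III, a \emph{$\CC$-tree} is a member of $\CC$ obtained as follows. Take a rooted tree with edges from parents to children, add all loops if $\CC$ is reflexive, and add all converse edges if $\CC$ is symmetric.

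Every cone $F_x$ with $F\in\CC$ is an image of a $\CC$-tree, its \emph{unravelling}. The root is labelled $x$. A node labelled $y$ gets one child for each successor of $y$, omitting $y$ if $\CC$ is reflexive and omitting the label of the parent if $\CC$ is symmetric. The labelling maps the successors of each node bijectively onto those of its label, so it is a morphism.

\begin{lem}\label{lem:model}
Let $\CC$ belong to the modal cube and let $\varphi\notin L$. There is a model on a rooted frame of $\CC$ in which $L$ is true everywhere and $\varphi$ is false at the root. In groups I and III the frame can be chosen to be a $\CC$-tree.
\end{lem}

\begin{proof}
Since $\BB\subseteq L$, each finite subset of $L\cup\{\neg\varphi\}$ is satisfiable on $\CC$. Since $\CC$ is elementary, first-order compactness gives a point satisfying the whole set. By necessitation $L$ is true throughout its cone. In groups I and III, unravel.
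\end{proof}

\noindent{\bf Types.} Given a formula $\varphi$, the \emph{type} of a point in a model is the set of subformulas of $\varphi$ true there. We write $t$ for the number of sets of subformulas, and fix $c\ge2$ at least as large as every grade in $\varphi$. Induction on subformulas gives the following.
\begin{itemize}
\item[$(\dagger)$] Suppose that points are deleted or weights are changed. Suppose that the total weight from each remaining point to the points of each (original) type is unchanged, or is at least $c$ both before and after. Then all remaining points keep their types.
\end{itemize}

\begin{lem}\label{lem:fmp}
In groups II and IV, a formula satisfiable on $\CC$ is satisfiable on a finite member of $\CC$.
\end{lem}

\begin{proof}
For K4 and S4 this is proved by Kazakov and Pratt-Hartmann \cite[Lemmas 4--6]{kph}, building on \cite{ksz}. For D4, add the conjunct $\Box^{\le1}\D\top$. In the other cases, take a model with the formula true at the root.

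In group IV at most three sets occur as the set of predecessors of a point. Keep the root and, of the $n$ points with any given type and set of predecessors, keep $\min(c,n)$. The subframe is in $\CC$, and $(\dagger)$ applies.

For GL and Grz we select maximal points, as in \cite{fine85}. Select the root. For each selected $x$ and each type, choose $\min(c,n)$ of the $n$ successors of $x$ of that type, one at a time, each maximal among those that remain. A point chosen in this way sees fewer than $c$ other points of its own type. So a chain contains at most $ct$ chosen points. As each point chooses finitely many, the selection is finite. The subframe is in $\CC$, and $(\dagger)$ applies.
\end{proof}

\section{Small frames split the lattice of logics}\label{sec:small}

In this section we single out a class of finite frames, each of which can be excluded by a weakest axiom.

\begin{defn}
A frame is \emph{small} if it is an image of a finite $\CC$-tree (groups I and III), or of a finite rooted member of $\CC$ (groups II and IV). The poset of small frames is $\PP$, and $\PP(L)=\{\f\in\PP\mid\f\Vdash L\}$.
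\end{defn}

Small frames are finite and rooted, have finite weights and validate $\BB$. Any frame below a small frame is small.

\begin{lem}\label{lem:isolate}
For each small $\f$ there are a closed formula $\chi_\f$, true at a root of $\f$, and a number $N_\f$ with the following properties. Let $\chi_\f$ be true at a point $x$ of $G\in\CC$.
\begin{enumerate}
\item The cone $G_x$ is small and has at most $N_\f$ points.
\item In groups III and IV, if $G$ is rooted, then $G$ is small and has at most $N_\f+1$ points.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\f$ be an image of an $n$-element frame $F$ as in the definition. Morphisms preserve closed formulas, so it suffices to make $\chi_\f$ true at the root of $F$. In groups II and IV, item 1 holds for $\chi_\f=\Box^{\le1}\neg\D_{n+1}\top$ and $N_\f=1+n+n^2$.

In groups I and III we use the familiar link between colour refinement and universal covers (cf.\ \cite{angluin}). All points have the same $0$-colour. The $(m+1)$-colour of a point is the multiset of the $m$-colours of its successors. It determines the $m$-colour. Each colour occurring in a finite frame is defined by a closed formula, of the shape $\bigwedge_i\D_{!n_i}\tau_i\land\Box\bigvee_i\tau_i$ at successor stages. Let the tree $F$ have height $d$, and let $\chi_\f$ define the $(d+1)$-colour of its root.

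We match the nodes of $F$ with those of the unravelling of $G_x$, level by level, so that matched nodes of depth $i$ have the same $(d+1-i)$-colour. Start with the roots. If $u$ and $u'$ are matched at depth $i\le d$, their successors have the same finite multiset of $(d-i)$-colours. A successor that is not a child is the node itself or its parent. These are already matched and agree in $(d-i)$-colour. After cancelling them we can match the children. Since $F$ has no nodes of depth $d+1$, the unravelling is isomorphic to $F$. So item 1 holds with $N_\f=n$.

For item 2, note that $G=G_x$ in group III, and that $G$ has at most one point outside $G_x$ in group IV.
\end{proof}

The next formulas are variants of the graded Jankov--Fine formulas of \cite{sanoma}. Let $\f=(W,\sigma)$ be small, with $\chi_\f$ true at the root $r$. Take a letter $p_u$ for each $u\in W$. Let $\Delta$ say that exactly one $p_u$ holds and that $p_u\to\D_{!\sigma(u,v)}p_v$ for all $u,v\in W$. Put
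\[
\gamma_\f=\neg(p_r\land\chi_\f\land\Box^{\le N_\f}\Delta).
\]

\begin{prop}\label{prop:jankov}
For every logic $L$ and small frame $\f$, we have $\gamma_\f\in L$ iff $\f\nVdash L$.
\end{prop}

\begin{proof}
The valuation $p_u\mapsto\{u\}$ refutes $\gamma_\f$ on $\f$, which gives one direction. Conversely, let $\f$ refute $\psi\in L$ under $V$. Obtain $\psi'\in L$ by substituting $\bigvee_{u\in V(q)}p_u$ for each letter $q$.

Suppose that $\gamma_\f$ is false at $x$ in a model on $G\in\CC$. By Lemma \ref{lem:isolate}, $\Delta$ is true throughout $G_x$. So the map sending the $p_u$-points to $u$ is a morphism from $G_x$ to $\f$. It sends $x$ to $r$, so it is onto, and $\psi'$ is false somewhere in $G_x$. Thus $\Box^{\le N_\f}\psi'\to\gamma_\f$ belongs to $\BB$, and $\gamma_\f\in L$.
\end{proof}

So every logic either contains $\BB+\gamma_\f$ or is contained in $\Log\{\f\}$, and not both. In the usual terminology, $\BB+\gamma_\f$ is a \emph{splitting}. For $U\subseteq\PP$, put $\BB/U=\BB+\{\gamma_\f\mid\f\in U\}$. We call logics of this form \emph{Jankov logics}. Put $L^\circ=\BB/(\PP\setminus\PP(L))$.

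\begin{lem}\label{lem:facts}
Let $L$ be a logic and $U\subseteq\PP$.
\begin{enumerate}
\item A small frame validates $\BB/U$ iff it lies above no member of $U$.
\item $L^\circ\subseteq L$ and $\PP(L^\circ)=\PP(L)$. Moreover, $L$ is Jankov iff $L=L^\circ$.
\item A member of $\CC$ validates $\BB/U$ iff all its small cones do.
\item A small frame validates $L^*$ iff it lies below a small Kripke frame validating $L$.
\end{enumerate}
\end{lem}

\begin{proof}
By Proposition \ref{prop:jankov} and Lemma \ref{lem:jonsson}(2), a finite frame $\g$ refutes $\gamma_\f$ iff $\f\le\g$. This gives item 1. Item 2 is immediate from Proposition \ref{prop:jankov}. Item 3 holds because, on a member of $\CC$, $\gamma_\f$ can only fail at points with small cones. For item 4, let $\f\in\PP(L^*)$. Then $\gamma_\f\notin L^*$, so $\gamma_\f$ is refuted at a point $x$ of some $G\in\Fr L$. The cone $G_x$ is small and lies above $\f$. The converse is clear.
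\end{proof}

\section{Countermodels are small or can be pumped}\label{sec:pump}

In this section we show that a non-theorem of $L$ is refuted on a small frame of $L$, or else on a growing sequence of finite frames below which there are no new Kripke frames. The frames of the sequence need not validate $L$.

\begin{prop}\label{prop:pump}
Let $\varphi\notin L$. Either $\varphi$ is refuted on a member of $\PP(L)$, or there are rooted frames $\g_k$, for $k\ge2$, with the same finite set of points and the same edges, such that:
\begin{itemize}
\item[(a)] each $\g_k$ validates $\BB$ and refutes $\varphi$, and in groups II and IV it is small;
\item[(b)] all weights are finite and non-decreasing in $k$, and their sum is strictly increasing;
\item[(c)] each cone of each $\g_k$ is heavy or belongs to $\PP(L)$.
\end{itemize}
\end{prop}

Let $Q$ be the set of letters of $\varphi$. Consider a finite Kripke model $(W,R,V)$ with root $r$, and a function $e:R\to\mathbb N$. Call an edge \emph{marked} if $e$ is positive on it. Put $\sigma_k(x,y)=k^{e(x,y)}$ if $xRy$, and $\sigma_k(x,y)=0$ otherwise. These data form a \emph{marked countermodel} if, for all $k\ge2$:
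\begin{itemize}
\item[(M1)] $(W,\sigma_k)$ is an image of a finite member of $\CC$;
\item[(M2)] $\varphi$ is false at $r$ in $(W,\sigma_k,V)$;
\item[(M3)] if the cone of $x$ has no marked edge, then it is small and all $Q$-formulas of $L$ are true at $x$.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:pump}]
A marked countermodel exists by Lemmas \ref{lem:tree} and \ref{lem:trans} below. Let $S$ be the set of points whose cones have no marked edge. It is closed under successors, and the weights leaving its points do not depend on $k$. Identify the points of $S$ that satisfy the same $Q$-formulas, and no other points. By Lemma \ref{lem:contract}, this is a morphism from $(W,\sigma_k)$ onto a frame $\g_k$, in which the cones of points coming from $S$ belong to $\PP(L)$. Item (a) follows from (M1) and (M2).

If $r\in S$, the first alternative holds. Otherwise there is a marked edge, and (b) holds because the weights of $\g_k$ are fixed sums of the weights $\sigma_k(x,y)$, with each marked edge occurring in one of the sums. The cone of a point outside $S$ is heavy, and so is its image. This gives (c).
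\end{proof}

\begin{lem}\label{lem:tree}
In groups I and III, each $\varphi\notin L$ has a marked countermodel.
\end{lem}

\begin{proof}
Take the model on a $\CC$-tree given by Lemma \ref{lem:model}, and let $d$ be the modal depth of $\varphi$. Keep the root, and treat each kept node $u$ as follows.
\begin{itemize}
\item If $u$ has depth less than $d$ and finitely many children, keep them all.
\item If $u$ has depth less than $d$ and infinitely many children, keep $\min(c,n)$ of its $n$ children of each type. Choose one kept child $v$ whose type is shared by infinitely many children, and mark the edge $(u,v)$.
\item If $u$ has depth $d$, delete its proper descendants and give it one new child $u^+$ with a loop. Mark $(u,u^+)$ and $(u^+,u^+)$. In group III, add the unmarked edge $(u^+,u)$. The valuation at $u^+$ is arbitrary.
\end{itemize}
Let $e=1$ on marked edges and $e=0$ on the others. The resulting model is finite.

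For (M1), work from the leaves to the root, and replace the subtree at each marked child by $k$ copies attached to the same parent. Let the $k$ copies of $u^+$ under one parent all see each other. The frame obtained is finite, and it is serial, reflexive or symmetric whenever $\CC$ requires this. Sending copies to their originals is a morphism onto $(W,\sigma_k)$.

The hypothesis of $(\dagger)$ holds at all nodes of depth less than $d$. So, by induction, a kept node of depth $i$ retains the truth values of the subformulas of modal depth at most $d-i$. This gives (M2).

A cone without marked edges contains no new node, no node of depth $d$, and no node that had infinitely many children. So it is a cone of the original model and a finite $\CC$-tree. This gives (M3).
\end{proof}

\begin{lem}\label{lem:trans}
In groups II and IV, each $\varphi\notin L$ has a marked countermodel.
\end{lem}

\begin{proof}
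Let $c$ and $t$ be as in Section \ref{sec:prelim} for $\varphi$, and put $N=1+(ct)^2$. There are finitely many pointed Kripke models over $Q$ with at most $N$ points. For each one that falsifies a $Q$-formula of $L$, choose such a formula. Let $\theta\in L$ be the conjunction of the chosen formulas. Then $\Box^{\le2}\theta\to\varphi$ is not in $\BB$. By Lemma \ref{lem:fmp} there is a model $(W,R,V)$ on a finite rooted member of $\CC$ in which $\theta$ is true everywhere and $\varphi$ is false at the root. Types still refer to $\varphi$ alone.

Write $x\sim y$ if $x$ and $y$ lie in the same cluster. For $xRy$ put $e(x,y)=a(y)+b(x,y)$, where $a$ and $b$ are $0$ except in the following cases.
\begin{itemize}
\item $a(y)=1$ if at least $c$ points in the cluster of $y$ have the same type and the same predecessors as $y$.
\item $b(x,y)=1$ if $\CC$ is in group II, $x\not\sim y$, and every type that occurs in the cluster of $y$ occurs at least $c$ times among the successors of $x$.
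\end{itemize}
If $(x,y)$ is marked, then $x$ already sees at least $c$ points of the type of $y$. So (M2) follows from $(\dagger)$.

For (M1) we first copy clusters and then points. In group IV let $F'=(W,R)$. In group II let $F'$ have domain $W\times\{1,\dots,k\}$, where $(x,i)$ sees $(y,j)$ iff $xRy$ and
\[
(x\sim y\text{ and }i=j)\quad\text{or}\quad(x\not\sim y\text{ and }j\le k^{b(x,y)}).
\]
To check transitivity, let $(x,i)$ see $(y,j)$ and let $(y,j)$ see $(z,l)$. If $y\not\sim z$, then $x\not\sim z$, and $b(y,z)\le b(x,z)$ because $x$ sees all successors of $y$. If $y\sim z$, then $l=j$, and either $x\sim z$ and $i=l$, or $x\not\sim z$ and $b(x,z)=b(x,y)$. In every case $(x,i)$ sees $(z,l)$. Seriality, reflexivity, irreflexivity and antisymmetry pass from $R$ to $F'$, so $F'\in\CC$.

Now replace each point of $F'$ that lies over some $y$ with $a(y)=1$ by $k$ copies, relating copies exactly when their originals are related. This preserves the five conditions of the modal cube. For GL and Grz it changes nothing, because clusters are singletons and $c\ge2$. For $xRy$, each point over $x$ now sees exactly $k^{a(y)+b(x,y)}$ points over $y$. So the projection is a morphism onto $(W,\sigma_k)$.

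For (M3), let the cone of $x$ have no marked edge. It is small, being a finite rooted member of $\CC$. Since $\theta$ is true at $x$, it suffices to show that it has at most $N$ points. In group IV, the points of the final cluster have at most two different sets of predecessors. As $a$ vanishes on them, there are at most $2(c-1)t\le(ct)^2$ of them.

In group II the successors of $x$ form a union of clusters, and the points of one cluster have the same predecessors. As $a$ vanishes on them, each of these clusters has at most $(c-1)t$ points. As $b(x,\cdot)$ vanishes, each of them other than the cluster of $x$ contains a point whose type occurs fewer than $c$ times among the successors of $x$. At most $(c-1)t$ successors have such a type. So $x$ sees at most $ct$ clusters, and at most $(ct)^2$ points.
\end{proof}

\section{Every degree is finite or the continuum}\label{sec:degree}

In this section we compute $\delta(L)$ over all seventeen bases.

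\begin{defn}
A small frame $\f$ is \emph{undecided} for $L$ if $\f\nVdash L^*$, although every Kripke frame below $\f$ validates $L$. The poset of undecided frames is $\ZZ(L)$.
\end{defn}

By Lemma \ref{lem:facts}(4), these are the small frames that lie neither below a small Kripke frame validating $L$ nor above one refuting $L$.

\begin{thm}\label{thm:main}
Let $\BB$ be one of the seventeen base logics and let $L\supseteq\BB$.
\begin{enumerate}
\item If $L^*$ is Jankov and $\ZZ(L)$ is finite, then $D\mapsto L^*\cap\Log D$ is a bijection from the down-sets of $\ZZ(L)$, including the empty one, onto $\Sp(L)$.
\item Otherwise $\delta(L)=2^{\aleph_0}$. Indeed, $\Sp(L)$ contains $2^{\aleph_0}$ logics of the form $L^*\cap\Log X$ with $X$ a set of finite frames.
\end{enumerate}
\end{thm}

The proof uses two lemmas. Since the language is countable, no degree exceeds $2^{\aleph_0}$.

\begin{lem}\label{lem:nonjankov}
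If $L^*$ is not Jankov, then the conclusion of item 2 holds.
\end{lem}

\begin{proof}
Take $\varphi\in L^*\setminus(L^*)^\circ$ and apply Proposition \ref{prop:pump} to $(L^*)^\circ$. The small frames of this logic validate $L^*$, so none of them refutes $\varphi$. We therefore get a sequence $\g_k$. For $I\subseteq\{2,3,\dots\}$ put $L_I=L^*\cap\Log\{\g_k\mid k\in I\}$. This logic extends $\BB$ by (a).

Suppose that a rooted Kripke frame $F$ validates $L_I$ but not $L^*$. By Lemma \ref{lem:jonsson}, it is an image of a cone of $\g_k$ for some $k\in I\cup\{\omega\}$. This cone is not heavy, so it is also a cone of $\g_2$. By (c) it validates $L^*$, and hence so does $F$, a contradiction. Thus $L_I\in\Sp(L)$.

If $\g_j\Vdash L_I$, then $\g_j\le\g_k$ for some $k\in I\cup\{\omega\}$, since $\g_j$ refutes $\varphi$. The two frames have equally many points, so they are isomorphic. Comparing the sums of their weights gives $j=k$. Hence $\g_j\Vdash L_I$ iff $j\in I$, and the logics $L_I$ are pairwise distinct.
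\end{proof}

\begin{lem}\label{lem:antichain}
$\ZZ(L)$ contains an infinite antichain if it is non-empty (groups I and II), or if it is infinite (groups III and IV).
\end{lem}

\begin{proof}
In groups I and II, let $\f\in\ZZ(L)$ be an image of $F$ as in the definition of small frames. Take $k\ge2$ disjoint copies of $F$ and a new point $s$. Let $s$ see the roots of the copies in group I, and all their points in group II. Let it also see itself if $\CC$ is reflexive. This is again a finite $\CC$-tree, respectively a finite rooted member of $\CC$.

Mapping all copies onto $\f$ gives a small frame $\f_k$, consisting of $\f$ and the root $s$. It is heavy, and its proper cones are those of $\f$. So every Kripke frame below $\f_k$ is below $\f$. Since also $\f\le\f_k$, we have $\f_k\in\ZZ(L)$. The frames $\f_k$ have equally many points and different sums of weights, so they form an antichain.

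In groups III and IV, let $\f\le\g$ be small, with $\g$ an image of a rooted $G\in\CC$. Then $\chi_\f$ is true somewhere in $G$, so $G$ has at most $N_\f+1$ points by Lemma \ref{lem:isolate}(2). Hence each small frame is comparable with only finitely many others, and every infinite subset of $\PP$ contains an infinite antichain.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:nonjankov} we may assume that $L^*$ is Jankov. For a down-set $D$ of $\ZZ(L)$, put $L_D=L^*\cap\Log D$. We have $\gamma_\f\notin L_D$ iff $\gamma_\f\notin L^*$ or some member of $D$ refutes $\gamma_\f$. So a small frame validates $L_D$ iff it validates $L^*$ or lies below a member of $D$.

In particular, every small Kripke frame of $L_D$ validates $L^*$. By Lemma \ref{lem:facts}(3), $L_D\in\Sp(L)$. Also $\PP(L_D)\cap\ZZ(L)=D$, so the map $D\mapsto L_D$ is injective. If $\ZZ(L)$ is infinite, it has $2^{\aleph_0}$ down-sets by Lemma \ref{lem:antichain}, which proves item 2.

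Now let $\ZZ(L)$ be finite and $L'\in\Sp(L)$. Put $D=\PP(L')\setminus\PP(L^*)$. Every Kripke frame below a member of $D$ validates $L'$, and hence $L$. So $D$ is a down-set of $\ZZ(L)$, and $L'\subseteq L_D$. It remains to prove that $L_D\subseteq L'$.

In groups I and II, $\ZZ(L)$ is empty by Lemma \ref{lem:antichain}. So $\PP(L')=\PP(L^*)$, and $L^*=(L^*)^\circ=(L')^\circ\subseteq L'$.

In groups III and IV, suppose that $\varphi\in L_D\setminus L'$. Take a rooted model of $L'$ refuting $\varphi$, as in Lemma \ref{lem:model}. The formulas all of whose instances are true everywhere in it form a logic. This logic omits $\varphi\in L^*$, so it omits one of the axioms $\gamma_\f$ of $L^*$. Hence $\chi_\f$ is true somewhere, and the underlying frame is small by Lemma \ref{lem:isolate}(2). The contraction of the model belongs to $\PP(L')$ and refutes $\varphi\in L^*$. So it belongs to $D$, contrary to $\varphi\in\Log D$.
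\end{proof}

This also answers the question about neighbourhood frames.

\begin{cor}
There are exactly $\delta(L)$ modally definable classes of neighbourhood frames that validate $\BB$ and whose graded neighbourhood frames are precisely the $F^\bullet$ with $F\in\Fr L$.
\end{cor}

\begin{proof}
Such a class is determined by its logic, which belongs to $\Sp(L)$. Conversely, each logic exhibited in Theorem \ref{thm:main} is the logic of a class of frames. So distinct ones define distinct classes of neighbourhood frames.
\end{proof}

\section{Blok's dichotomy holds over eight bases}\label{sec:holds}

In groups I and II there are only two degrees, and the logics of degree $1$ can be described inside the poset $\PP$.

\begin{thm}\label{thm:dich}
Let $\BB$ be graded K, D, T, K4, D4, S4, GL or Grz. Every $L\supseteq\BB$ has degree $1$ or $2^{\aleph_0}$. It has degree $1$ iff $L=\BB/U$ for an up-set $U$ of $\PP$ such that
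\begin{itemize}
\item[(i)] every minimal element of $U$ is a Kripke frame, and
\item[(ii)] every member of $\PP\setminus U$ lies below a Kripke frame in $\PP\setminus U$.
\end{itemize}
\end{thm}

\begin{proof}
By Theorem \ref{thm:main} and Lemma \ref{lem:antichain}, the degree is $1$ if $L^*$ is Jankov and $\ZZ(L)=\emptyset$, and it is $2^{\aleph_0}$ otherwise.

If the degree is $1$, then $L=L^*=\BB/U$ for $U=\PP\setminus\PP(L)$. As no frame is undecided, each member of $U$ lies above a Kripke frame in $U$. This gives (i), and (ii) follows from Lemma \ref{lem:facts}(4).

Conversely, let $U$ satisfy (i) and (ii), and let $L=\BB/U$. Then $\PP(L)=\PP\setminus U$. It suffices to show that $L$ is Kripke complete, for then $L^*$ is Jankov, and $\ZZ(L)=\emptyset$ by (i). Let $\varphi\notin L$.

In group II, Proposition \ref{prop:pump} gives, in either alternative, a small frame that refutes $\varphi$ and has no Kripke frame of $U$ below it. By (i) it is not in $U$. By (ii) it lies below a Kripke frame of $L$, which then also refutes $\varphi$.

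In group I, take the model on a $\CC$-tree from Lemma \ref{lem:model}. Consider each node $x$ whose cone is finite and which is the root or has a parent with an infinite cone. The contraction of its cone, with respect to all letters, lies in $\PP\setminus U$. By (ii), it is an image of a Kripke frame $H\in\PP\setminus U$. Passing to a cone of $H$, we may assume that a root $x'$ of $H$ is sent to the class of $x$. Pull back the valuation, so that $x'$ satisfies the same formulas as $x$. Replace the cone of $x$ by a fresh copy of $H$, with $x'$ in the place of $x$.

After all these replacements the frame is in $\CC$, and $\varphi$ is still false at the root. By K\"onig's lemma, an infinite cone of the tree contains an infinite branch or a node with infinitely many children, so it remains infinite. Hence every small cone of the new frame lies in one of the frames $H$. By Lemma \ref{lem:facts}(3), the new frame validates $L$.
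\end{proof}

\begin{exam}
Over $\mathbf{GrD}$ there are no small frames, so every proper extension has degree $2^{\aleph_0}$. Over $\mathbf{GrK}$ and $\mathbf{GrK4}$, the set of small frames containing a dead end satisfies (i) and (ii). So $\mathbf{GrD}$ has degree $1$ over $\mathbf{GrK}$, and $\mathbf{GrD4}$ has degree $1$ over $\mathbf{GrK4}$.
\end{exam}

\begin{exam}
Every splitting of the lattice of ordinary normal logics is Kripke complete \cite{blok}. This fails over $\mathbf{GrK}$. Let $F$ consist of a root that sees two dead ends, and let $\f$ be its image in which the dead ends are identified. Then $\f$ validates $\mathbf{GrK}/\{F\}$. But every Kripke frame above $\f$ has $F$ as a cone. By Lemma \ref{lem:facts}(4) this splitting is Kripke incomplete, so it has degree $2^{\aleph_0}$.
\end{exam}

\section{Blok's dichotomy fails over the other nine bases}\label{sec:fails}

In groups III and IV we cannot keep adding new roots, and $\ZZ(L)$ can be finite without being empty.

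\begin{lem}\label{lem:closed}
In groups III and IV, let $\chi$ be a closed formula that, on members of $\CC$, is true only at points with small cones. Then $L=\BB+\neg\chi$ is Kripke complete and Jankov.
\end{lem}

\begin{proof}
If $\neg\chi$ is true everywhere in a model on a member of $\CC$, then the frame validates $L$. So Lemma \ref{lem:model} gives Kripke completeness. Suppose that $\neg\chi\notin L^\circ$. The same lemma gives a model of $L^\circ$ with $\chi$ true at the root. Its frame is small, so its contraction belongs to $\PP(L^\circ)=\PP(L)$. But the contraction refutes $\neg\chi$. Hence $L=L^\circ$.
\end{proof}

\begin{thm}
There is a logic of degree $2$ over each of graded KB, DB, TB, KB5 and S5. There is one of degree $3$ over graded K45 and D45, and one of degree $5$ over graded K5 and D5.
\end{thm}

\begin{proof}
We apply Lemma \ref{lem:closed} and Theorem \ref{thm:main} to $L=\BB+\neg\chi$. A small frame is undecided iff $\chi$ is true somewhere in it, but nowhere in any Kripke frame below it.

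For KB and DB, let $\chi=\D_{!2}\top\land\Box\D_{!1}\top$. The only rooted symmetric frame in which $\chi$ is true somewhere is the undirected path with three points. Its only proper image identifies the two ends, and is heavy. So $\ZZ(L)$ has one element and two down-sets.

In the other cases, let $\chi=\D_{!2}\top\land\Box\D_{!2}\top$. Let $\h$ be the loop of weight $2$, which is the frame of \cite[Example 6.4]{cdgt}. Let $\h_i$ be $\h$ preceded by an irreflexive root that sees it with weight $i$.

For TB, KB5 and S5, the only rooted frame in which $\chi$ is true somewhere is the two-element cluster. Its only proper image is $\h$, so $\ZZ(L)=\{\h\}$. For K45 and D45, the cluster may also be preceded by a root that sees both its points. The heavy images are then $\h<\h_2$, and there are three down-sets. For K5 and D5, the root may also see just one point. This adds $\h_1$, which is above $\h$ and incomparable with $\h_2$, so there are five down-sets.
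\end{proof}

Over $\mathbf{GrS5}$ we can list all degrees. Order the partitions of the integer $n$ by putting $\lambda\le\mu$ if $\lambda$ arises from $\mu$ by merging parts. Let $d_n$ be the number of down-sets that omit the top element $1+\dots+1$. Then $d_1,\dots,d_5$ are $1,2,3,6,9$.

\begin{thm}
Let $L\supseteq\mathbf{GrS5}$, and let $X$ be the set of those $n\ge1$ for which the $n$-element cluster refutes $L$. Over $\mathbf{GrS5}$ we have $\delta(L)=\prod_{n\in X}d_n$ if $X$ is finite, and $\delta(L)=2^{\aleph_0}$ otherwise. Every finite $X$ occurs.
\end{thm}

\begin{proof}
In an image of the $n$-element cluster, every edge into a point has as its weight the size of the preimage of that point. So $\PP$ is the disjoint union of the posets of partitions of $n$, for $n\ge1$. The Kripke frames are their top elements. Thus $\ZZ(L)$ consists of the partitions of the $n\in X$ other than the top ones. If $X$ is infinite, then so is $\ZZ(L)$, and Theorem \ref{thm:main}(2) applies.

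Let $X$ be finite. By $(\dagger)$, a formula refuted on an infinite cluster is refuted on all sufficiently large finite clusters. So infinite clusters validate $L$. Hence $L$ has the same Kripke frames as $\mathbf{GrS5}+\neg\bigvee_{n\in X}\D_{!n}\top$, a logic that realizes any given finite $X$. By Lemma \ref{lem:closed} this logic is $L^*$ and is Jankov. Now apply Theorem \ref{thm:main}(1).
\end{proof}

Counting principal down-sets and the empty one shows that $d_n$ is at least the number of partitions of $n$. So $d_n\ge11$ for $n\ge6$, and the degrees up to ten over $\mathbf{GrS5}$ are exactly $1,2,3,6,9$.

\section{Conclusion}

Over seventeen bases, we counted the graded logics, and the definable classes of neighbourhood frames, that have given graded neighbourhood frames. The number is never $\aleph_0$. It is always $1$ or $2^{\aleph_0}$ over precisely those of our bases that are neither symmetric nor Euclidean.

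Several questions remain.

(1) Is there a base logic over which some graded logic has degree $\aleph_0$? Our construction copies clusters side by side, so it does not cover bases of bounded width such as graded S4.3.

(2) Which finite degrees occur over graded KB? By Theorem \ref{thm:main}, this is a question about the images of finite undirected trees.

(3) Is it decidable whether $\mathbf{GrK4}+\varphi$ has degree $1$?

(4) What are the degrees when logics are compared on all neighbourhood frames? Our witnesses are complete for that semantics, so other constructions are needed.

\end{document}
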